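\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newcommand{\concept}[1]{\textbf{#1}}
\newcommand{\R}{\mathbb{R}}

\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{Lem}{Lemma}
\newtheorem{Th}{Theorem}
\newtheorem{Assump}{Assumption}
\newtheorem{Rem}{Remark}
\newtheorem{Ex}{Example}
\newtheorem*{LefThm}{Lefschetz theorem}

\title[Short proofs of two stabilizability theorems]{Short proofs of the stabilizability theorems for first-order dynamics in second-order systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give short proofs of Kvalheim's two theorems on stabilizing the image of a vector field $X$ on a compact manifold by a second-order control system.
The positive theorem says that, for $X$ of class $C^k$ with $k\geq 1$, Koditschek's feedback makes the image globally exponentially stable and, at high gain, $k$-normally attracting and $k$-center bunching.
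We derive it from two Gr\"onwall estimates, with no perturbation theory of invariant manifolds, and obtain explicit sufficient gains.
The negative theorem assumes that the Euler characteristic is nonzero and that, near the zeros of $X$, the available accelerations lie in a distribution avoided by some continuous vector field.
It says that no continuous, uniquely integrable closed loop makes the image asymptotically stable.
We derive it by applying the Lefschetz fixed point theorem to explicit self-maps of a disk bundle, with no Lyapunov function, \v{C}ech cohomology, or prior Brockett-type theorem.
\end{abstract}

\maketitle

\section{Introduction}

Consider a second-order control system
\begin{equation}\label{eq:system}
\nabla_{\dot q}\dot q=F(u)
\end{equation}
on a compact Riemannian manifold $Q$, and a vector field $X$ on $Q$.
A motion obeys the first-order law $\dot q=X(q)$ exactly when its velocity stays in $X(Q)\subset TQ$, so one would like to stabilize this set by feedback.
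Koditschek constructed a feedback for this purpose in Euclidean space \cite[sec.~3.3]{Kod87}.
Kvalheim \cite{Kva26} proved two main theorems about the problem on compact manifolds, a positive one for fully actuated systems and a negative one for underactuated systems.
We give simpler proofs of both at full strength, and keep their numbering.

Theorem~\ref{th:positive} says that, for $X$ of class $C^k$ with $k\geq1$, Koditschek's feedback with gain $1/\varepsilon$ makes $X(Q)$ globally exponentially stable, and also $k$-normally attracting and $k$-center bunching if $\varepsilon$ is small.
In \cite{Kva26}, stability comes from an energy estimate.
The other two properties come from a separate argument, which rescales time, linearizes the singular limit $\varepsilon=0$, and invokes the persistence theorem for normally hyperbolic manifolds \cite[Thm~4.1]{HPS77} and the openness of bunching.
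We keep the energy estimate and remove the separate argument.
Differentiating the estimate at $X(Q)$ already bounds the normal rate, and the tangential rates do not depend on $\varepsilon$.
Comparing the two also shows how small $\varepsilon$ should be.

Theorem~\ref{th:negative} says that, if $\chi(Q)\neq0$ and the system is underactuated near the zeros of $X$ in the sense of Assumption~\ref{as:under}, then no continuous, uniquely integrable closed loop makes $X(Q)$ asymptotically stable.
In \cite{Kva26}, two lemmas reduce this to the ``adversary theorem'' of Kvalheim and Koditschek \cite[Thm~3.2]{KK22}, which extends Brockett's condition \cite{Bro83}.
The proof of that theorem uses the existence of smooth Lyapunov functions for continuous vector fields \cite{Wil69,FP19}, the isomorphism between the \v{C}ech cohomologies of an attractor and its basin, and the Poincar\'e--Hopf theorem for manifolds with boundary.
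The first two ingredients serve to produce a forward invariant manifold with boundary whose Euler characteristic is known.
We need no forward invariant neighborhood, and so we need neither of them.
Instead we write down self-maps of the tube $\{|v-X|\leq r\}$, in formula \eqref{eq:h}, and apply the Lefschetz theorem in place of Poincar\'e--Hopf.

Several ideas in the second proof are borrowed.
Perturbing in a missing direction is Brockett's idea, and the use of a cut-off vertical perturbation in this problem is from \cite[Lem.~2]{Kva26}.
Comparing short-time and long-time flow maps, using the absence of periodic orbits in a basin, is a classical way to compute the index of a stable equilibrium; for this circle of ideas see \cite[sec.~52]{KZ84}, \cite{Zab89}, and \cite[sec.~5.9]{Son98}.
Finding rest points through fixed points of short-time maps is also classical \cite{Haj64,Srz85,FPS05}, and \cite{Kva21} applies the Lefschetz theorem to a sublevel set of a continuous Lyapunov function.
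Among recent variants of the adversary theorem, \cite{JSJ26} again uses a converse Lyapunov theorem, while \cite{dSA26} avoids one by assuming that a barrier function is given.
What we add is the family \eqref{eq:h}, which carries out the perturbation and the comparison of times at once and requires no local index theory.

Section~\ref{sec:prelim} fixes notation.
Section~\ref{sec:positive} contains Theorem~\ref{th:positive} and its proof.
We state Theorem~\ref{th:negative} in section~\ref{sec:negative}, prove it in section~\ref{sec:proof}, and close with comments in section~\ref{sec:discussion}.

\section{Preliminaries}\label{sec:prelim}

We work in the setting of \cite{Kva26}.
Thus $Q$ is a compact smooth manifold of positive dimension without boundary, with smooth Riemannian metric $\kappa$, norm $|\cdot|$, and Levi-Civita connection $\nabla$.
We write $\pi\colon TQ\to Q$ for the projection and $0_q$ for the zero vector at $q$.
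In a chart, $\nabla_{\dot q}w=\dot w+\Gamma_q(\dot q,w)$, where $\Gamma_q$ is symmetric, bilinear, and smooth in $q$.

The \concept{control space} is a topological space $U$ with a continuous map $\pi_U\colon U\to TQ$.
The map $F\colon U\to TQ$ in \eqref{eq:system} is continuous\footnote{Continuity of $F$ is implicit in \cite[Thm~2]{Kva26}: its proof treats \eqref{eq:system} as a first-order control system, and these are continuous by definition \cite[sec.~5.1]{Kva26}. We use only continuity of $F\circ u$, which is automatic in Theorem~\ref{th:positive}.} and satisfies $\pi\circ F=\pi\circ\pi_U$.
A \concept{feedback law} is a continuous right inverse $u\colon TQ\to U$ of $\pi_U$.
It gives the \concept{closed loop}
\begin{equation}\label{eq:closed}
\nabla_{\dot q}\dot q=G(\dot q),\qquad G=F\circ u,
\end{equation}
which reads $\ddot q=G(\dot q)-\Gamma_q(\dot q,\dot q)$ in a chart.
The closed loop is \concept{uniquely integrable} if each initial velocity $v\in TQ$ determines exactly one maximal solution.
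In that case we put $\Phi^t(v)=\dot q(t)$.
Unique solutions of a continuous differential equation depend continuously on time and initial data \cite[Thm~V.2.1]{Har02}, so $\Phi$ is a continuous local flow on $TQ$.

A compact invariant set $V\subset TQ$ is \concept{asymptotically stable} if two conditions hold.
First, every neighborhood of $V$ contains all forward trajectories starting in some smaller neighborhood.
Second, all trajectories starting in some neighborhood of $V$ exist for $t\geq0$ and converge to $V$.

Both proofs use the \concept{velocity error} of a vector field $X$,
\[
E\colon TQ\to TQ,\qquad E(v)=v-X(\pi(v)).
\]
This map sends $X(Q)$ onto the zero section.
It is a homeomorphism if $X$ is continuous, and a $C^k$ diffeomorphism if $X$ is $C^k$.

\section{Stabilizability under full actuation}\label{sec:positive}

\subsection{Normal attraction and center bunching}

Let $V\subset TQ$ be a compact $C^1$ invariant manifold of a $C^1$ flow $\Phi$.
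The tangent map $T\Phi^t$ induces a map $\Psi^t$ of the normal bundle $NV=T(TQ)|_V/TV$.
Choose continuous fiberwise norms on $TV$ and $NV$.
For $v\in V$, let $n_v(t)$ be the operator norm of $\Psi^t$ on $N_vV$.
Let $m_v(t)$ and $M_v(t)$ be the minimum and maximum of $\|T\Phi^t(w)\|$ over unit vectors $w\in T_vV$.
The following is \cite[Def.~1]{Kva26} in this notation.

\begin{Def}\label{def:naim}
Let $k\geq1$ be an integer.
The manifold $V$ is a \concept{$k$-normally attracting invariant manifold ($k$-NAIM)} if, for some $a,b>0$,
\[
n_v(t)\leq be^{-at}m_v(t)^i\qquad(v\in V,\ t\geq0,\ i=0,\dots,k).
\]
A $1$-NAIM is \concept{$k$-center bunching} if, for some $a,b>0$,
\[
M_v(t)^i\,n_v(t)\leq be^{-at}m_v(t)\qquad(v\in V,\ t\geq0,\ i=0,\dots,k).
\]
\end{Def}

Since $V$ is compact, changing the norms affects only $b$.
Both properties are therefore preserved by $C^1$ conjugacy.

\subsection{Results}

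Given a $C^1$ vector field $X$ and a second Riemannian metric $\nu$, let $A=\kappa^\sharp\circ\nu^\flat$, so that $\kappa(Av,w)=\nu(v,w)$.
Put
\[
c=\min_{|w|=1}\nu(w,w)>0,\qquad C=\max_{|w|=1}\nu(w,w),\qquad L=\max_{|w|=1}|\kappa(\nabla_wX,w)|.
\]
The next result is \cite[Thm~1]{Kva26} with explicit thresholds for $\varepsilon$.

\begin{Th}\label{th:positive}
Let $X$ and $\nu$ be $C^k$ for an integer $k\geq1$, let $\varepsilon>0$, and let $u$ be a feedback law with
\begin{equation}\label{eq:kod}
F\circ u(v)=\nabla_vX-\frac1\varepsilon A\bigl(v-X(\pi(v))\bigr).
\end{equation}
Then \eqref{eq:closed} generates a complete $C^k$ flow $\Phi$, for which $X(Q)$ is invariant and globally exponentially stable:
\begin{equation}\label{eq:ges}
|E(\Phi^t(v))|\leq e^{-ct/\varepsilon}|E(v)|\qquad(v\in TQ,\ t\geq0).
\end{equation}
If $kL\varepsilon<c$, then $X(Q)$ is a $k$-NAIM.
If $(k+1)L\varepsilon<c$, then it is also $k$-center bunching.
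In particular, both properties hold once $\varepsilon$ is small enough.
\end{Th}

\begin{Rem}
The statement in \cite{Kva26} includes a full actuation hypothesis, whose only role is to supply feedback laws satisfying \eqref{eq:kod}.
The conclusion concerns any such law, so we omit the hypothesis.
Note also that the right side of \eqref{eq:kod} is in general only $C^{k-1}$.
The proof shows why solutions are nevertheless unique and the flow is $C^k$.
\end{Rem}

\begin{proof}
In the variable $y=E(\dot q)$, the closed loop is equivalent to
\begin{equation}\label{eq:error}
\dot q=X(q)+y,\qquad \nabla_{\dot q}y=-\frac1\varepsilon Ay.
\end{equation}
No derivative of $X$ appears here, so \eqref{eq:error} is a $C^k$ vector field on $TQ$.
Its local flow $\Theta$ is $C^k$, and so is $\Phi^t=E^{-1}\circ\Theta^t\circ E$.
The zero section is invariant under $\Theta$, which restricts there to the flow $\phi$ of $X$.

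Along solutions of \eqref{eq:error} we have $\frac{d}{dt}|y|^2=-\frac2\varepsilon\nu(y,y)$.
Hence $|y(t)|\leq e^{C|t|/\varepsilon}|y(0)|$ for times of either sign, which gives completeness because $Q$ is compact.
The same identity gives
\begin{equation}\label{eq:decay}
|\Theta^t(y)|\leq e^{-ct/\varepsilon}|y|\qquad(t\geq0),
\end{equation}
which is \eqref{eq:ges}.

It remains to check Definition~\ref{def:naim} for $\Theta$ and the zero section.
The tangent and normal spaces at $v=0_q$ are both canonically $T_qQ$, and we give them the norm $|\cdot|$.
In a local trivialization, $\Psi^t(w)$ is the derivative at $s=0$ of the fiber component of $\Theta^t(sw)$.
That component vanishes at $s=0$, so \eqref{eq:decay} yields
\[
|\Psi^t(w)|=\lim_{s\downarrow0}\frac{|\Theta^t(sw)|}{s}\leq e^{-ct/\varepsilon}|w|\qquad(t\geq0).
\]
A tangent vector $w(t)=T\phi^t(w_0)$ satisfies $\dot w=DX\,w$ in a chart.
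By symmetry of $\Gamma$, this says $\nabla_{\dot q}w=\nabla_wX$, so $\bigl|\frac{d}{dt}|w|^2\bigr|\leq2L|w|^2$.
Thus $e^{-Lt}\leq m_v(t)\leq M_v(t)\leq e^{Lt}$ for $t\geq0$.
For $0\leq i\leq k$ and $t\geq 0$ we conclude that
\[
\frac{n_v(t)}{m_v(t)^i}\leq e^{-(c/\varepsilon-kL)t},
\qquad
\frac{M_v(t)^i\,n_v(t)}{m_v(t)}\leq e^{-(c/\varepsilon-(k+1)L)t}.
\]
Under the stated conditions on $\varepsilon$, these are the required inequalities with $b=1$.
\end{proof}

\begin{Ex}
A Killing field has $L=0$, so every $\varepsilon>0$ works.
This covers the rotation of $S^2$ in \cite[Ex.~1]{Kva26}.
In general, neither threshold can be improved.
On the flat torus $(\R/2\pi\mathbb Z)^2$, take $\nu=\kappa$ and $X=(\sin q_1,\sin q_2)$, so that $c=L=1$.
Over a saddle of $X$ we have $n_v(t)=e^{-t/\varepsilon}$, $m_v(t)=e^{-t}$, and $M_v(t)=e^t$.
Hence $X(Q)$ is a $k$-NAIM only if $k\varepsilon<1$, and is $k$-center bunching only if $(k+1)\varepsilon<1$.
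\end{Ex}

\section{Non-stabilizability under underactuation}\label{sec:negative}

From now on $X$ need only be continuous.
Underactuation is expressed by the following hypothesis, which is \cite[Assumption~2]{Kva26}.

\begin{Assump}\label{as:under}
Some neighborhood $W\subset Q$ of the zero set of $X$ carries a continuous regular distribution (tangent subbundle) $\mathcal D$ and a continuous vector field $Y$ such that, for every $q\in W$,
\[
F\bigl(\pi_U^{-1}(T_qQ)\bigr)\subset\mathcal D_q\qquad\text{and}\qquad Y(q)\notin\mathcal D_q.
\]
\end{Assump}

The negative result is \cite[Thm~2]{Kva26}.

\begin{Th}\label{th:negative}
Suppose that $\chi(Q)\neq0$, and let $X$ be a continuous vector field on $Q$ for which Assumption~\ref{as:under} holds.
Then no feedback law with uniquely integrable closed loop \eqref{eq:closed} makes $X(Q)$ an asymptotically stable invariant set.
\end{Th}

\section{Proof of Theorem~\ref{th:negative}}\label{sec:proof}

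\subsection{The Lefschetz theorem}

We use the following special case of \cite[Thm~2C.3]{Hat02}.

\begin{LefThm}
Let $B$ be homeomorphic to a compact smooth manifold with boundary, and let $\chi(B)\neq0$.
Then every continuous map $B\to B$ that induces the identity on homology has a fixed point.
\end{LefThm}

We will apply it to one of the \concept{tubes}
\[
B_r=\{v\in TQ:\rho(v)\leq r\},\qquad\text{where }\rho(v)=|E(v)|\text{ and }r>0.
\]
The homeomorphism $E$ carries $B_r$ onto the closed disk bundle of radius $r$.
So the tubes form a neighborhood basis of $X(Q)$, each is homeomorphic to a compact smooth manifold with boundary, and the inclusions $X(Q)\subset B_r\subset TQ$ are homotopy equivalences.
In particular, $\chi(B_r)=\chi(Q)$.

\subsection{Proof}

The theorem follows at once from the next lemma, in which $G$ is the continuous map in \eqref{eq:closed}.

\begin{Lem}\label{lem:main}
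Suppose that $\chi(Q)\neq0$, that \eqref{eq:closed} is uniquely integrable, and that $X(Q)$ is asymptotically stable.
Let $Z$ be a continuous vector field on $Q$ having no zero in common with $X$.
Then $G(0_q)=\lambda Z(q)\neq0$ for some $q\in Q$ and $\lambda>0$.
\end{Lem}

\begin{proof}
Rescale $Z$ so that $|Z|\leq1$.
Choose a tube $B=B_r$ from which all trajectories converge to $X(Q)$, and then $0<\delta<r/2$ such that
\begin{equation}\label{eq:stable}
\Phi^t(B_{2\delta})\subset B\qquad(t\geq0).
\end{equation}
The relatively open sets $\{v\in B:\rho(\Phi^t(v))<2\delta\}$, $t\geq0$, cover the compact set $B$.
If $t_0$ is the largest time in a finite subcover, then \eqref{eq:stable} gives
\begin{equation}\label{eq:return}
\Phi^t(B)\subset B\qquad(t\geq t_0).
\end{equation}

\emph{Step 1: self-maps of the tube.}
For $v\in B$ and $0<s\leq1$, define
\begin{equation}\label{eq:h}
h_s(v)=\Phi^{s+\tau(v)}\bigl(v-sP(v)\bigr),
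\end{equation}
where, writing $x_+=\max\{x,0\}$,
\[
\tau(v)=\frac{t_0}{\delta}\,(\rho(v)-\delta)_+,\qquad P(v)=(\delta-\rho(v))_+\,Z(\pi(v)).
\]
The triangle inequality gives $\rho(v-sP(v))\leq\max\{\rho(v),\delta\}$, so $h_s$ is defined and continuous on $B$.
It maps $B$ into $B$: use \eqref{eq:stable} if $\rho(v)\leq2\delta$, and otherwise use \eqref{eq:return} and $\tau(v)\geq t_0$.

The maps $v\mapsto\Phi^{\theta(s+\tau(v))}(v-\theta sP(v))$, $0\leq\theta\leq1$, form a homotopy in $TQ$ from the inclusion $B\subset TQ$ to $h_s$.
Since that inclusion is a homotopy equivalence, $h_s\colon B\to B$ induces the identity on homology.
By the Lefschetz theorem, $h_s$ has a fixed point $v_s$.

If $\rho(v_s)>\delta$, then $P(v_s)=0$, so the trajectory of $v_s$ returns to $v_s$ at every multiple of the positive time $s+\tau(v_s)$.
This is impossible, because it converges to $X(Q)$.
Hence $\rho(v_s)\leq\delta$, so $\tau(v_s)=0$ and
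\begin{equation}\label{eq:loop}
\Phi^s\bigl(v_s-sP(v_s)\bigr)=v_s.
\end{equation}

\emph{Step 2: the limit $s\to0$.}
Take a sequence $s\to0$ along which $v_s$ converges to some $v\in B$, and put $q=\pi(v)$.
By \eqref{eq:loop}, there is a solution $q_s\colon[0,s]\to Q$ of \eqref{eq:closed} with
\[
q_s(s)=q_s(0),\qquad \dot q_s(0)=v_s-sP(v_s),\qquad \dot q_s(s)=v_s.
\]
Continuity of $\Phi$ at $(0,v)$ shows that $\dot q_s(t)\to v$ in $TQ$, uniformly for $t\in[0,s]$.
In a chart around $q$, therefore,
\[
0=\frac1s\int_0^s\dot q_s\,dt\longrightarrow v,
\qquad
P(v_s)=\frac1s\int_0^s\ddot q_s\,dt\longrightarrow G(v)-\Gamma_q(v,v).
\]
Thus $v=0_q$ and $G(0_q)=P(0_q)$, which is a nonnegative multiple of $Z(q)$.

If this vector were zero, then $0_q$ would be an equilibrium in $B$ and would thus lie in $X(Q)$.
But then $X(q)=0$ and $\rho(0_q)=0$, so $P(0_q)=\delta Z(q)\neq0$, a contradiction.
\end{proof}

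\begin{proof}[Proof of Theorem~\ref{th:negative}]
Suppose that such a feedback law exists.
Choose a continuous $\varphi\colon Q\to[0,1]$ that is supported in the interior of $W$ and equals $1$ on the zero set of $X$.
Apply Lemma~\ref{lem:main} to $Z=\varphi Y$, extended by zero.
At the resulting point $Z(q)\neq0$, so $q\in W$ and $Y(q)$ is a multiple of $G(0_q)\in\mathcal D_q$.
This contradicts $Y(q)\notin\mathcal D_q$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Both proofs rest on the fact that $X(Q)$ is a section of a vector bundle, so that the error $E$ is globally defined.
In Theorem~\ref{th:positive}, the decay of $|E|$ controls the linearized flow as well as the flow itself.
The consequences for asymptotic phase drawn in \cite[Rem.~4]{Kva26} therefore apply whenever $(k+1)L\varepsilon<c$.

In Theorem~\ref{th:negative}, $|E|$ need not decrease along trajectories, but its sublevel sets have known topology.
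Trajectories may leave such a set for a while, and the waiting time $\tau$ in \eqref{eq:h} lets them return.
This is what makes a Lyapunov function unnecessary.
The argument does not replace the adversary theorem for arbitrary compact attractors, which need not have such tubes.

Finally, Lemma~\ref{lem:main} involves only accelerations from rest.
The proof of Theorem~\ref{th:negative} thus still works if Assumption~\ref{as:under} is weakened to the following: on a neighborhood $W$ of the zeros of $X$ there is a nowhere-zero continuous vector field $Y$ such that, for each $q\in W$, the set $F(\pi_U^{-1}(0_q))$ contains no positive multiple of $Y(q)$.

\end{document}
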